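# On Additive Divergences: Limits of Bounds on the Bayes Error and Other $f$-Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately an $f$-divergence can be bounded by means of $n$ information measures which add over product measures. It has three parts. The first is a converse for any $n$ real-valued additive functionals of the relative information spectrum which are fixed in advance and continuous on each finite alphabet. The second constructs $n$ additive divergences, satisfying the data processing inequality, whose exact values attain the order of the converse in the following cases. The third part derives the resulting rates: over unrestricted pairs of probability measures, the least worst-case uncertainty is of order $1/\log n$ for the $E_\gamma$ divergence and the Bayes error (with $\gamma$ and the prior fixed), $n^{-2}$ for the triangular discrimination, and $(n\log n)^{-2}$ for the Jensen–Shannon divergence.

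## I. Introduction

The total variation distance, the $E_\gamma$ divergence and the Bayes error of a binary test are hard to evaluate for product measures. They are therefore commonly bounded by means of the relative entropy or a Rényi divergence, which add over independent observations.

Sason [1, Corollaries 2–3, Theorem 7] generalized the Bretagnolle–Huber inequality by bounding the $E_\gamma$ divergence and the DeGroot statistical information in terms of one such measure. His integral representations [1, Theorem 2] express the Rényi divergences as Mellin-type transforms of the relative information spectrum. Their values at all orders thus determine the spectrum, and with it every $f$-divergence. We ask how far his inequalities can be improved with $n$ additive measures, when both the measures and the bound may be designed freely.

Earlier work related to this question includes:

1. Sharp inequalities among finitely many prescribed $f$-divergences, obtained by finite-dimensional optimization [2], [3].
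2. Optimal conversions of upper bounds on Rényi divergences into hypothesis testing guarantees [4], [5], and methods based on characteristic functions [6].
3. Characterizations of additive divergences [7] and of tensorizable $f$-divergences [8], and limits on recovering the total variation distance of products from that of the marginals [9].
4. Polynomial approximation under exponential weights, where the rate $1/\log n$ goes back to Freud, Giroux and Rahman and to Lubinsky (see [10], and the complex-analytic treatments in [11], [12]).

The results in Item 4 concern moments, which are linear in the underlying distribution. A general additive functional is nonlinear in it, and we know of no earlier rate which is optimal over all such functionals.

Section II introduces the notation and a class of $f$-divergences which are integrals of the Hellinger transform against a positive weight $\varphi$. The results are organized as follows.

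Section III proves the converse. For any $n$ continuous additive functionals, it gives two pairs on finite alphabets which share all $n$ values, although their Hellinger transforms differ substantially at frequencies just above $\frac2\pi\log n$. The proof rests on the Borsuk–Ulam theorem and needs no formula for the functionals.

Section IV constructs $n$ finite mixtures of Rényi divergences whose exact values control the transform up to the same frequency. This is twice the range given by the usual estimate for $n$ real zeros of a function which is bounded in a strip (cf. [12, Theorem 4.7]).

Section V combines these results, and applies them to Bayesian binary hypothesis testing. All the results also allow a prior bound on Rényi divergences of a higher order. For example, if both chi-squared divergences are bounded by a positive constant, the three rates in the abstract become $1/\log n$, $n^{-6}$ and $n^{-6}(\log n)^{-2}$.

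Sections III and IV do not depend on each other.

## II. Preliminaries and Notation

Logarithms are natural, $(x)^+:=\max\{x,0\}$, and a complex variable is written as $z=u+\mathrm it$. A *pair* $(P,Q)$ consists of two mutually absolutely continuous probability measures. It is *finite* if both are strictly positive mass functions on a finite set.

**Definition 1.** The *relative information* is $\imath_{P\|Q}:=\log\frac{\mathrm dP}{\mathrm dQ}$, and its distribution under $P$ is the *relative information spectrum*. The centered *Hellinger transform* is
$$H_{P\|Q}(z):=\mathbb E\Bigl[\exp\bigl((\tfrac12+z)\,\imath_{P\|Q}(Y)\bigr)\Bigr],\qquad Y\sim Q. \tag{1}$$

The Rényi divergence of order $\alpha\ne1$ is then
$$D_\alpha(P\|Q)=\tfrac1{\alpha-1}\log H_{P\|Q}\bigl(\alpha-\tfrac12\bigr). \tag{2}$$

Fix $\rho\ge1$ and $K>1$, and let $\mathcal P$ be the class of pairs with $H_{P\|Q}(\pm\rho/2)\le K$. For $\rho=1$ this is the class of all pairs. For $\rho=3$ it is defined by $\chi^2(P\|Q),\chi^2(Q\|P)\le K-1$. The transform $H$ of a pair in $\mathcal P$ is analytic in the strip $\mathcal S:=\{|u|<\rho/2\}$, where
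$$|H(z)|\le K,\qquad |H(\mathrm it)|\le H(0)\le1. \tag{3}$$
We set
$$\beta:=\frac\pi\rho,\qquad \tau_n:=\frac2\beta\log n. \tag{4}$$

**Definition 2.** An *$n$-dimensional additive functional* is a map $\Lambda$ from finite pairs to $\mathbb R^n$ such that:

a) $\Lambda(P,Q)$ depends only on the relative information spectrum;

b) $\Lambda(P\times P',Q\times Q')=\Lambda(P,Q)+\Lambda(P',Q')$;

c) $\Lambda$ is continuous on the pairs over each fixed finite alphabet.

Its components may be Rényi divergences in either direction, including the orders $1$ and $\infty$, or cumulants of the relative information. By [7, Theorem 2], an additive divergence which satisfies the data processing inequality, and is finite when $\imath_{P\|Q}$ is bounded, is on such pairs a mixture of $D_\alpha(P\|Q)$ and $D_\alpha(Q\|P)$ with respect to finite measures on $[\frac12,\infty]$. All these divergences therefore satisfy Definition 2.

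For a convex $f\colon(0,\infty)\to\mathbb R$ with $f(1)=0$, let $D_f(P\|Q):=\int f\bigl(\frac{\mathrm dP}{\mathrm dQ}\bigr)\mathrm dQ$.

**Definition 3.** The *minimax uncertainty* of $D_f$ is
$$U_n(D_f):=\inf_\Lambda\ \sup\ \bigl|D_f(P_0\|Q_0)-D_f(P_1\|Q_1)\bigr|. \tag{5}$$
The infimum is over $n$-dimensional additive functionals, and the supremum is over finite pairs in $\mathcal P$ with $\Lambda(P_0,Q_0)=\Lambda(P_1,Q_1)$.

**Definition 4.** An $f$-divergence is *regular* if, for some $c_f\in\mathbb R$ and $\gamma>0$, every pair satisfies
$$D_f(P\|Q)=c_f-\int_{-\infty}^{\infty}\varphi(t)\,\gamma^{-\mathrm it}H_{P\|Q}(\mathrm it)\,\mathrm dt, \tag{6}$$
where the *weight* $\varphi$ is positive, even, integrable and non-increasing on $[0,\infty)$, with $\inf_{t\ge0}\varphi(t+1)/\varphi(t)>0$.

Throughout, $c$ and $C$ denote positive constants which depend only on $f,\rho,K$, and which may change between occurrences. A weight satisfies
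$$\varphi(t-y)\le Ce^{Cy}\varphi(t),\qquad 0\le y\le t. \tag{7}$$

The following representations are known in the theory of homogeneous kernels (see [19], [20]). They are verified in Appendix A.

**Proposition 1.** These $f$-divergences are regular:

1. The *$E_\gamma$ divergence*, with $f(x)=(x-\gamma)^+$ and $\gamma\ge1$. Its weight is
$$\varphi(t)=\frac{\sqrt\gamma}{2\pi(t^2+\frac14)}. \tag{8}$$
The total variation distance is $|P-Q|=2E_1(P\|Q)$.

2. The *DeGroot statistical information* $\mathcal I_\omega$, with $f(x)=\min\{\omega,1-\omega\}-\min\{\omega x,1-\omega\}$ and $\omega\in(0,1)$. Here $\gamma=\frac{1-\omega}\omega$, and the weight is $\omega$ times (8).

3. The *triangular discrimination* $\Delta$, with $f(x)=\frac{(x-1)^2}{x+1}$. Here $\gamma=1$ and
$$\varphi(t)=\frac2{\cosh\pi t}. \tag{9}$$

4. *Lin's measure* $L_\theta$, with $f(x)=\theta x\log x-(\theta x+1-\theta)\log(\theta x+1-\theta)$ and $\theta\in(0,1)$. Here $\gamma=\frac{1-\theta}\theta$ and
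$$\varphi(t)=\frac{\sqrt{\theta(1-\theta)}}{2(t^2+\frac14)\cosh\pi t}. \tag{10}$$
The Jensen–Shannon divergence is $L_{1/2}$.

## III. A Converse for Additive Functionals

Two distinct distributions can have the same convolution square, because a characteristic function can change sign across an interval on which it vanishes [17, Section XV.2a]. No real-valued additive functional separates such distributions. Analyticity rules out this example for Hellinger transforms. We show that an approximate version of it still defeats any $n$ additive functionals exactly.

For a mesh $h>0$, let $\mathcal L$ be the set of finite sums $F(z)=\sum_{k\in\mathbb Z}c_ke^{khz}$ with real coefficients. Write $F\succeq G$ if all coefficients of $F-G$ are non-negative. Let $\mathcal L_+$ consist of those $F\in\mathcal L$ which are positive on the real axis. The norm $\|F\|:=\sum_k|c_k|e^{\rho|k|h/2}$ is submultiplicative, and it bounds $|F|$ on $\overline{\mathcal S}$.

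A non-zero $F\succeq0$ defines a finite pair on $\{k:c_k>0\}$ by
$$P_F(k):=\frac{c_ke^{kh/2}}{F(\frac12)},\qquad Q_F(k):=\frac{c_ke^{-kh/2}}{F(-\frac12)}. \tag{11}$$
If $F$ is even, the Hellinger transform of this pair is $F(z)/F(\frac12)$.

We use Pólya's theorem [18, Theorem 56] in the following form: if $F\in\mathcal L_+$ and $l$ is large enough, then all coefficients of $\cosh^{2l}(hz/2)\,F(z)$, from its lowest term to its highest, are strictly positive.

The first lemma combines the extension of additive functionals to convolution quotients (cf. [15], [16]) with the bisection argument of Hobby and Rice [13] and Alon and West [14].

**Lemma 1.** Let $\Lambda$ be an $n$-dimensional additive functional, and let $v_0,v_1\in\mathcal L_+$ be even and of the same degree. There are $m\le n+1$ and $s_{\nu,j}\in[0,1]$ such that
$$F_\nu:=v_\nu\prod_{j=1}^m\bigl((1-s_{\nu,j})v_0^2+s_{\nu,j}v_1^2\bigr),\qquad \nu\in\{0,1\}, \tag{12}$$
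have the following property. If $T\succeq0$ is non-zero and $TF_0,TF_1\succeq0$, then $\Lambda$ takes the same value on the pairs defined by $TF_0$ and $TF_1$.

*Proof.* For a non-zero $F\succeq0$, let $\lambda(F):=\Lambda(P_F,Q_F)$. The relative information of $(P_F\times P_G,Q_F\times Q_G)$ at $(k,l)$ equals that of $(P_{FG},Q_{FG})$ at $k+l$, and $k+l$ has the law $P_{FG}$ under $P_F\times P_G$. Properties a) and b) thus give
$$\lambda(FG)=\lambda(F)+\lambda(G). \tag{13}$$
For $F\in\mathcal L_+$, choose a non-zero $\Pi\succeq0$ with $\Pi F\succeq0$, and set $\lambda(F):=\lambda(\Pi F)-\lambda(\Pi)$. By (13), this value is independent of $\Pi$, and (13) extends to $\mathcal L_+$.

Let $R_s:=(1-s)v_0^2+sv_1^2$ and $\ell(s):=\lambda(R_s)$ for $s\in[0,1]$. All the $R_s$ are even, lie in $\mathcal L_+$ and have the same degree. A Pólya multiplier for $R_s$ therefore also works for nearby values of $s$, with the same alphabet. By Property c), $\ell$ is continuous.

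For $x$ on the unit sphere of $\mathbb R^{n+1}$, let $s_0:=0$ and $s_j:=x_1^2+\dots+x_j^2$. The map
$$x\mapsto\sum_{j=1}^{n+1}\operatorname{sgn}(x_j)\bigl(\ell(s_j)-\ell(s_{j-1})\bigr)\in\mathbb R^n$$
is odd. It is continuous because the $j$th increment vanishes when $x_j=0$. By the Borsuk–Ulam theorem it has a zero, at which
$$\sum_{j:\,x_j>0}\bigl(\ell(s_j)-\ell(s_{j-1})\bigr)=\tfrac12\bigl(\ell(1)-\ell(0)\bigr)=\lambda(v_1)-\lambda(v_0). \tag{14}$$
Hence $F_0:=v_0\prod_{x_j>0}R_{s_j}$ and $F_1:=v_1\prod_{x_j>0}R_{s_{j-1}}$ satisfy $\lambda(F_0)=\lambda(F_1)$. The claim follows from (13). ∎

The next lemma removes small negative coefficients by a common factor which is close to 1.

**Lemma 2.** Let $Z,E\succeq0$, with $E$ even and $0<\|E\|\le\frac12$. Suppose that finitely many $X\in\mathcal L_+$ satisfy $X\succeq Z(1-E)$. Then there is an even $G\succeq1$ with $\|G-1\|\le3\|E\|$ such that $GX\succeq0$ for each of them.

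*Proof.* For $l$ large, a large multiple $\Pi$ of $\cosh^{2l}(hz/2)$ satisfies $\Pi X\succeq Z$ for each $X$. Let $G:=\sum_{j=0}^{m-1}E^j+E^m\Pi$. Then
$$GX\succeq Z(1-E^m)+E^mZ=Z\succeq0.$$
Moreover, $\|G-1\|\le2\|E\|+\|E\|^m\|\Pi\|\le3\|E\|$ for large $m$. ∎

We now define the approximate example. Let $D_f$ be regular, and let $x_0:=\log\gamma$. For parameters $\kappa\ge2$ and $M\ge8\rho$, set
$$\tau:=\tau_n+M\kappa,\qquad \varepsilon:=e^{-\beta M\kappa/4},\qquad N:=e^{\beta\tau/2}\ge2. \tag{15}$$
With a constant $\eta\in(0,\frac12]$ chosen below, define the even functions
$$\begin{aligned}
\psi(x)&:=\frac{1-\cos\kappa x}{\pi\kappa x^2}\,e^{-x^2/2},\\
a(x)&:=(1-\eta)\psi(x)+\frac\eta2\sum_\pm\psi(x\pm x_0),\\
b(x)&:=\frac\eta4\sum_\pm\psi(x\pm x_0)\cos\bigl(\tau(x\pm x_0)\bigr).
\end{aligned}$$
Then $|b|\le\frac12a$ and $\int_{-1}^1a\ge c$. The first factor of $\psi$ is the Fejér kernel, so the transforms $\int e^{zx}(\cdot)\,\mathrm dx$ of these three functions are
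$$\Psi(z)=\frac1{\sqrt{2\pi}}\int_{-\kappa}^{\kappa}\Bigl(1-\frac{|s|}\kappa\Bigr)e^{(z-\mathrm is)^2/2}\,\mathrm ds, \tag{16}$$
$$A(z)=(1-\eta+\eta\cosh x_0z)\,\Psi(z),\qquad B(z)=\frac\eta4\cosh(x_0z)\sum_\pm\Psi(z\pm\mathrm i\tau). \tag{17}$$
By (16), $\Psi(\mathrm it)>0$ for all $t$, and $\Psi(\mathrm it)\ge c$ for $|t|\le\kappa/2$. It also follows that, on $\overline{\mathcal S}$ and for $l=0,1,2$,
$$|A^{(l)}(z)|\le Ce^{-\frac14((|t|-\kappa)^+)^2},\qquad |B^{(l)}(z)|\le Ce^{-\frac14((||t|-\tau|-\kappa)^+)^2}. \tag{18}$$
For real $u$, $\Psi(u)\to1$ as $\kappa\to\infty$. We can therefore fix $\eta$ and $\kappa_0\ge2$, depending only on $f,\rho,K$, so that
$$A(\rho/2)\le\sqrt K\,A(\tfrac12),\qquad\kappa\ge\kappa_0. \tag{19}$$
Finally, let
$$v(z):=\frac{N-\cos\beta z}{N+\cos\beta z}. \tag{20}$$
This function is close to $1$ where $A$ is concentrated, and close to $-1$ where $B$ is concentrated.

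**Lemma 3.** Let $\nu\in\{0,1\}$, and let $V$ be a convex combination of powers $v^j$ with $0\le j\le2n+3$ and $j\equiv\nu\pmod 2$. Put $\xi:=e^{\beta(|t|-\tau/2)}$. Then, on $\overline{\mathcal S}$,
$$|V|\le1,\qquad|V-1|\le Cn\xi,\qquad|V-(-1)^\nu|\le Cn/\xi. \tag{21}$$
Furthermore, $W:=A\,(V-1)\pm B\,(V-(-1)^\nu)$ satisfies
$$\int_{-\infty}^\infty\bigl(|W|+|W''|\bigr)(u+\mathrm it)\,\mathrm dt\le C\varepsilon,\qquad|u|\le\rho/2. \tag{22}$$

*Proof.* Let $w:=\cos\beta z$. On $\overline{\mathcal S}$ we have $\operatorname{Re}w=\cos(\beta u)\cosh(\beta t)\ge0$ and $|w|\ge\sinh\beta|t|$. Hence $|v|\le1$, and
$$|N+w|\ge\max\{N,|w|\}\ge\tfrac14N\max\{1,\xi\}.$$
Also $|w|,|w'|,|w''|\le CN\xi$. The identities $1-v=\frac{2w}{N+w}$ and $1+v=\frac{2N}{N+w}$ now give
$$|1-v|\le C\xi,\qquad|1+v|\le C/\xi,\qquad|v'|+|v''|\le C\min\{\xi,1/\xi\}.$$
Since $|v|\le1$, telescoping yields (21), and differentiation yields $|V'|+|V''|\le C(\zeta+\zeta^2)$ with $\zeta:=n\min\{\xi,1/\xi\}$.

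By (4) and (15),
$$n\xi\le\varepsilon e^{\beta(|t|-\kappa)},\qquad n/\xi\le\varepsilon e^{\beta(\tau-|t|-\kappa)}.$$
Substitute $y=|t|-\kappa$ in the first term of $W$, and $y=\tau-|t|-\kappa$ in the second. By (18), each term contributes to (22) at most
$$C\varepsilon\int_{-\infty}^\infty(e^{\beta y}+e^{2\beta y})\,e^{-(y^+)^2/4}\,\mathrm dy\le C\varepsilon.\qquad∎$$

To pass to finite alphabets, keep $n,\kappa,M$ fixed and let $h\downarrow0$. We say that $F_h$ *tracks* $F$ if $F_h-F$ and its first two derivatives are $O(h^2)$, uniformly on $\{|u|\le\rho/2,\ |t|\le\pi/h\}$. The implied constant may depend on $n,\kappa,M$.

**Lemma 4.** The sums
$$A_h(z):=h\sum_{|k|\le h^{-2}}a(kh)e^{khz},\qquad B_h(z):=h\sum_{|k|\le h^{-2}}b(kh)e^{khz}$$
track $A$ and $B$. For all small $h$ there are even $v_0,v_1\in\mathcal L_+$, of the same degree, which track $1$ and $v$, respectively.

*Proof.* See Appendix B. ∎

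We can now state the converse.

**Theorem 1.** Let $D_f$ be regular with weight $\varphi$. For every $n\ge1$, every $n$-dimensional additive functional $\Lambda$ and every $y>0$, there are finite pairs $(P_0,Q_0),(P_1,Q_1)\in\mathcal P$ such that $\Lambda(P_0,Q_0)=\Lambda(P_1,Q_1)$ and
$$\bigl|D_f(P_0\|Q_0)-D_f(P_1\|Q_1)\bigr|\ge c\,y\,\varphi(\tau_n+y). \tag{23}$$

*Proof.* Let $\kappa\ge\kappa_0$. We take $M$ large, depending only on $f,\rho,K$, and then take $h$ small, depending also on $n$ and $\kappa$. The symbol $o(1)$ refers to $h\downarrow0$.

a) *Construction of the pairs.* Apply Lemma 1 to the functions $v_0,v_1$ of Lemma 4. The functions $A,B,v$ are bounded on $\overline{\mathcal S}$ with their first two derivatives, so tracking is preserved by the sums and products below. In particular, $F_\nu$ tracks
$$V_\nu:=v^\nu\prod_{j=1}^m(1-s_{\nu,j}+s_{\nu,j}v^2),$$
uniformly in the numbers $s_{\nu,j}$. Expanding the product shows that Lemma 3 applies to $V_\nu$.

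Since $A_h\pm B_h\succeq\frac12A_h$, the four functions
$$X_\nu^\pm:=(A_h\pm B_h)F_\nu=A_h\pm(-1)^\nu B_h+W_\nu^\pm \tag{24}$$
belong to $\mathcal L_+$, where $W_\nu^\pm:=A_h(F_\nu-1)\pm B_h(F_\nu-(-1)^\nu)$. The coefficients $d_k$ of any $W=W^\pm_\nu$ satisfy
$$(1+k^2h^2)\,e^{\rho|k|h/2}|d_k|\le\frac h{2\pi}\max_{u=\pm\rho/2}\int_{-\pi/h}^{\pi/h}\bigl|(W+W'')(u+\mathrm it)\bigr|\,\mathrm dt \tag{25}$$
$$\le h\bigl(C\varepsilon+o(1)\bigr), \tag{26}$$
where (25) holds by the formula for Fourier coefficients, and (26) follows from (22) and tracking. Thus $|d_k|\le C\varepsilon h\,g(kh)$, with $g(x):=e^{-\rho|x|/2}/(1+x^2)$.

Let
$$E(z):=C_1\varepsilon h\sum_{|k|\le k_1}g(kh)e^{khz},$$
where $k_1$ exceeds the degrees of all the $W_\nu^\pm$ by at least $1/h$. We have $g(x-x')\ge c\,g(x)$ for $|x'|\le1$, and $h\sum_{|kh|\le1}a(kh)\ge c$ for small $h$. Hence, for a suitable constant $C_1$, the $k$th coefficient of $\frac12A_hE$ is at least $|d_k|$. By (24),
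$$X_\nu^\pm\succeq\tfrac12A_h(1-E),\qquad\|E\|\le C\varepsilon.$$
For large $M$, Lemma 2 gives an even $G\succeq1$ with $\|G-1\|\le C\varepsilon$ and $GX_\nu^\pm\succeq0$.

Let $(P_\nu^\pm,Q_\nu^\pm)$ be the pair defined by $GX_\nu^\pm$. By Lemma 1 with $T=G(A_h\pm B_h)$, for each sign the two pairs with $\nu=0,1$ have the same value of $\Lambda$. All factors are even, so their Hellinger transforms are
$$H_\nu^\pm=\frac{A_h\pm B_h}{(A_h\pm B_h)(\frac12)}\cdot\frac{GF_\nu}{(GF_\nu)(\frac12)}. \tag{27}$$

b) *Membership in $\mathcal P$.* At $u\in\{\frac12,\frac\rho2\}$, (21) gives $|(GF_\nu)(u)-1|\le C\varepsilon+o(1)$, and (18) gives $|B(u)|\le Ce^{-\tau^2/16}$. Also $A(u)\ge c$. By (19) and (27),
$$H_\nu^\pm(\rho/2)\le\sqrt K\bigl(1+C\varepsilon+Ce^{-\tau^2/16}\bigr)+o(1)\le K$$
for large $M$ and small $h$. The value at $-\rho/2$ is the same.

c) *The gap.* Let
$$J:=\frac{GF_0}{(GF_0)(\frac12)}-\frac{GF_1}{(GF_1)(\frac12)},$$
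which is real on the imaginary axis. If $|t|\ge\tau-M\kappa/4$, then $n/\xi\le\varepsilon$. So, by (21), for large $M$ and small $h$,
$$|J(\mathrm it)|\le3\ \text{ for all }t,\qquad J(\mathrm it)\ge1\ \text{ for }\ \tau-\tfrac14M\kappa\le|t|\le\pi/h. \tag{28}$$
Put $\delta^\pm:=D_f(P_1^\pm\|Q_1^\pm)-D_f(P_0^\pm\|Q_0^\pm)$. From (6), (27) and evenness,
$$\delta^\pm=\int_{-\infty}^\infty\varphi(t)\cos(x_0t)\,\frac{(A_h\pm B_h)(\mathrm it)}{(A_h\pm B_h)(\frac12)}\,J(\mathrm it)\,\mathrm dt.$$
The range $|t|>\pi/h$ contributes $o(1)$ since $\varphi$ is integrable. Using Lemma 4 and the bound on $B(\frac12)$, we get
$$\delta^+-\delta^-\ge\frac2{A(\frac12)}\int_{-\pi/h}^{\pi/h}\varphi(t)\cos(x_0t)B(\mathrm it)J(\mathrm it)\,\mathrm dt-Ce^{-\tau^2/16}-o(1). \tag{29}$$
By (17),
$$\cos(x_0t)B(\mathrm it)=\frac\eta4\cos^2(x_0t)\sum_\pm\Psi\bigl(\mathrm i(t\pm\tau)\bigr)\ge0.$$
In view of (28), the integrand in (29) is non-negative for $|t|\ge\tau-M\kappa/4$. The integral of $\cos^2(x_0t)$ over any unit interval is at least $c$, so the interval $[\tau-\kappa/2,\tau]$ contributes at least $c\kappa\varphi(\tau)$.

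For $|t|<\tau-M\kappa/4$, put $s=\tau-|t|$, so that $s-\kappa\ge s/2$. By (7), (18) and (28), this range contributes in absolute value at most
$$C\varphi(\tau)\int_{M/4}^\infty e^{Cs-s^2/16}\,\mathrm ds.$$
Likewise, (7) gives $e^{-\tau^2/16}\le Ce^{C\tau-\tau^2/16}\varphi(\tau)$, where $\tau\ge M$. Both errors are arbitrarily small multiples of $\varphi(\tau)$ when $M$ is large. Since $c\le A(\frac12)\le C$, it follows that
$$\max\{|\delta^+|,|\delta^-|\}\ge c\,\kappa\,\varphi(\tau_n+M\kappa).$$
With $M$ now fixed, this proves (23) for $y\ge M\kappa_0$. Smaller values of $y$ follow from the case $y=M\kappa_0$ and (7). ∎

## IV. A Construction of Additive Divergences

We first record a standard consequence of the Blaschke factorization. A version for one multiple zero is used in [12].

**Lemma 5.** Let $F$ be analytic in $\mathcal S$ with $|F|\le K'$. If $F$ vanishes at finitely many distinct points $u_j+\mathrm it_j$ with $|u_j|\le\frac14$, then
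$$|F(\mathrm it)|\le K'\exp\Bigl(-\tfrac13\sum_je^{-\beta|t-t_j|}\Bigr),\qquad t\in\mathbb R. \tag{30}$$

*Proof.* The map $z\mapsto e^{\mathrm i\beta z}$ takes $\mathcal S$ onto the right half-plane. Let $\zeta=e^{-\beta t}$ and $\zeta_j$ be the images of $\mathrm it$ and of the zeros. Then $|F(\mathrm it)|\le K'\prod_jb_j$, where $b_j:=|\zeta-\zeta_j|/|\zeta+\bar\zeta_j|$. We have
$$1-b_j^2=\frac{4\zeta\operatorname{Re}\zeta_j}{|\zeta+\bar\zeta_j|^2}\ge\cos(\beta u_j)\frac{4\zeta|\zeta_j|}{(\zeta+|\zeta_j|)^2}\ge\frac{e^{-\beta|t-t_j|}}{\sqrt2}.$$
The claim follows from $\sqrt{1-x}\le e^{-x/2}$ and $2\sqrt2<3$. ∎

If two pairs share $n$ Rényi divergences of orders in $[\frac14,\frac34]$, Lemma 5 controls the difference of their transforms up to about the frequency $\tau_n/2$. To reach $\tau_n$, we place the zeros at about the height $\tau_n/2$ by continuing $\log H$ along disjoint vertical rectangles. A zero of $H$ can obstruct a rectangle, but there are too few zeros to obstruct most of those that are needed.

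**Theorem 2.** For every $n\ge1$ there are $n$ divergences, each a positive combination of finitely many Rényi divergences with orders in $(\frac14,\frac34)$, with the following property. If they agree on two pairs in $\mathcal P$, over arbitrary alphabets, then the transforms $H_0,H_1$ of these pairs satisfy
$$|H_0(\mathrm it)-H_1(\mathrm it)|\le C\exp\bigl(-c\,e^{\beta(\tau_n-|t|)/8}\bigr),\qquad t\in\mathbb R. \tag{31}$$
Consequently, for every regular $D_f$,
$$\bigl|D_f(P_0\|Q_0)-D_f(P_1\|Q_1)\bigr|\le C\int_{\tau_n}^\infty\varphi(t)\,\mathrm dt. \tag{32}$$

*Proof.* The left side of (31) is even in $t$ and at most 2. We may therefore assume that $n\ge34$ and $0\le t\le\tau_n$. Let $m:=\lfloor(n-2)/2\rfloor$, so that $m\ge\max\{16,n/4\}$.

a) *The divergences.* Choose disjoint open intervals $I_1,\dots,I_m\subset(-\frac14,\frac14)$ with midpoints $u_j$, and define
$$t_j:=\frac1\beta\Bigl(\log\frac{j^2}m\Bigr)^+,\qquad z_j:=u_j+\mathrm it_j,\qquad\Omega_j:=\{u\in I_j,\ |t|<t_j+1\}.$$
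Let $\Omega_j'$ be an open rectangle which contains $u_j$ and $z_j$, and whose closure lies in $\Omega_j$.

Consider the Hilbert space of square-integrable analytic functions on $\Omega'_j$. Point evaluations are continuous on it. By the identity theorem, evaluations at real points span a dense subspace of its dual. Hence, for each integer $r\ge1$, there is a finitely supported complex measure $\mu_{j,r}$ on $\Omega_j'\cap\mathbb R$ such that
$$\Bigl|g(z_j)-\int g\,\mathrm d\mu_{j,r}\Bigr|\le\frac1r\,\|g\|_{L^2(\Omega_j')} \tag{33}$$
for every $g$ in this space. For $j\le\sqrt m$ the point $z_j$ is real, and we take the unit mass at $z_j$.

Let $\Lambda_r$ consist of $\log H(0)$ and the real and imaginary parts of $\int\log H\,\mathrm d\mu_{j,r}$ for $1\le j\le m$. By (2), these are $2m+1$ real linear combinations of finitely many Rényi divergences. Let $\Sigma$ be a large multiple of the sum of these Rényi divergences. Add $\Sigma$ to each component, and include $\Sigma$ itself. This gives $2m+2\le n$ positive combinations which determine $\Lambda_r$. It remains to prove that equality of $\Lambda_r$ implies (31) for some $r$.

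b) *Limits as $r\to\infty$.* For each $r$, take two pairs in $\mathcal P$ with equal $\Lambda_r$, and let $H_{0,r},H_{1,r}$ be their transforms. By Montel's theorem, a subsequence converges locally uniformly in $\mathcal S$ to functions $H_0,H_1$. These satisfy (3), and $H_0(0)=H_1(0)$.

Put $F:=H_0-H_1$. Clearly $F(z_j)=0$ for $j\le\sqrt m$. We claim that $F(z_j)=0$ also whenever $H_0H_1$ has no zero in $\Omega_j$. In that case, the functions $g_r:=\log H_{0,r}-\log H_{1,r}$, with branches which are real on the real axis, are analytic and uniformly bounded on $\Omega_j'$ for large $r$ in the subsequence. Since $\int g_r\,\mathrm d\mu_{j,r}=0$, (33) gives $g_r(z_j)\to0$, which proves the claim.

c) *A bound for the limits.* With $X:=m^2e^{-\beta t}\le m^2$, we show that
$$|F(\mathrm it)|\le2eK\exp(-c_0X^{1/8}), \tag{34}$$
where $c_0>0$ depends only on $\rho$. If $H_0(0)=0$, this follows from (3). Otherwise let $k:=1+\log(K/H_0(0))\ge1$. By (3),
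$$|F(\mathrm it)|\le2eKe^{-k}. \tag{35}$$
Set $q:=m/(24e^\beta k)$. If $q<2\sqrt m$, then $k\ge c\sqrt m\ge cX^{1/8}$, and (35) suffices. Assume that $q\ge2\sqrt m\ge8$, and let $t_*:=\beta^{-1}\log(q^2/m)$.

Apply Lemma 5 at the origin to $H_0$ and to $H_1$. It shows that the number of distinct zeros of $H_0H_1$ in $\bigcup_{j\le q}\Omega_j$ is at most
$$6ke^{\beta(t_*+1)}=q/4.$$
The interval $(q/2,q]$ contains at least $3q/8$ integers, all larger than $\sqrt m$, and the rectangles are disjoint. By Part b), $F(z_j)=0$ for at least $q/8$ of these integers, and each satisfies $|t_j-t_*|\le\beta^{-1}\log4$. There are also at least $\sqrt m/2$ real zeros. Lemma 5 therefore gives
$$|F(\mathrm it)|\le2Ke^{-S/3},\qquad S:=\frac{\sqrt m}2e^{-\beta t}+\frac q{32}e^{-\beta|t-t_*|}. \tag{36}$$
If $t\le t_*$, the second term of $S$ equals $\frac m{32q}e^{\beta t}\ge\frac1{32}e^{\beta t}$. The inequality of arithmetic and geometric means then gives $S\ge\frac14m^{1/4}\ge\frac14X^{1/8}$.

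If $t>t_*$, then $S\ge\frac{q^3}{32m}e^{-\beta t}\ge cX/k^3$. Hence
$$\max\{k,S\}\ge c\max\{1,X^{1/4}\}\ge cX^{1/8}.$$
In both cases, (35) and (36) imply (34).

d) *Conclusion.* For some $r$, equality of $\Lambda_r$ implies (34) on $[0,\tau_n]$ with $6K$ in place of $2eK$. Otherwise, a sequence of violations would have a limit which contradicts Part c), since $[0,\tau_n]$ is compact and $2e<6$. As $X\ge\frac1{16}e^{\beta(\tau_n-t)}$, this proves (31).

Finally,
$$\bigl|D_f(P_0\|Q_0)-D_f(P_1\|Q_1)\bigr|\le C\varphi(\tau_n)\int_0^\infty\exp\bigl(Cy-ce^{\beta y/8}\bigr)\mathrm dy+4\int_{\tau_n}^\infty\varphi(t)\,\mathrm dt \tag{37}$$
$$\le C\int_{\tau_n}^\infty\varphi(t)\,\mathrm dt, \tag{38}$$
where (37) follows from (3), (6), (7) and (31), and (38) holds since $\varphi(\tau_n)\le C\varphi(\tau_n+1)$ and $\varphi$ is non-increasing on $[0,\infty)$. ∎

**Remark 1.** The divergences in Theorem 2 do not depend on $f$. The theorem concerns their exact values. Its proof bounds neither the number of terms in the mixtures nor their coefficients, and it makes no claim of numerical stability.

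## V. Limits of $f$-Divergence Inequalities

We write $\asymp$ for equality up to positive factors which do not depend on $n$.

**Theorem 3.** Fix $\rho\ge1$ and $K>1$. For a regular $f$-divergence with weight $\varphi$, and $\tau_n=\frac{2\rho}\pi\log n$,
$$c\,\sup_{y>0}\,y\,\varphi(\tau_n+y)\ \le\ U_n(D_f)\ \le\ C\int_0^\infty\varphi(\tau_n+y)\,\mathrm dy. \tag{39}$$
In particular, for fixed $\gamma\ge1$ and $\omega,\theta\in(0,1)$, and for $n\ge2$,
$$U_n(E_\gamma)\asymp U_n(\mathcal I_\omega)\asymp\frac1{\log n}, \tag{40}$$
$$U_n(\Delta)\asymp n^{-2\rho},\qquad U_n(L_\theta)\asymp\frac{n^{-2\rho}}{(\log n)^2}. \tag{41}$$
The same statements hold if the components of $\Lambda$ in (5) are required to satisfy the data processing inequality.

*Proof.* Theorems 1 and 2 give (39). They also give the last assertion, since positive combinations of Rényi divergences satisfy the data processing inequality. For (40), use (8) and take $y=\tau_n$ in the lower bound. For (41), use (9) and (10), take $y=1$, and note that $e^{-\pi\tau_n}=n^{-2\rho}$. ∎

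**Remark 2.** The upper bound in (40) already follows from Lemma 5 with real zeros, in line with [10]–[12]. The content of (40) is that no other additive functionals improve its order. The exponent $2\rho$ in (41) uses the full frequency range in both Theorems 1 and 2.

### Bayesian Binary Hypothesis Testing

If the hypotheses $P$ and $Q$ have prior probabilities $\omega$ and $1-\omega$, the minimal error probability is $\min\{\omega,1-\omega\}-\mathcal I_\omega(P\|Q)$. Each bound in [1, Theorem 7] has the form $\mathcal I_\omega\le\Gamma(\Lambda)$, where $\Lambda$ consists of relative entropies or of Rényi divergences $\log(1+\chi^2)$. The following result limits every refinement of this form.

**Corollary 1.** Fix $\omega\in(0,1)$ and let $n\ge2$. Let $\Lambda$ be an $n$-dimensional additive functional, and let $\Gamma\colon\mathbb R^n\to\mathbb R$ be any function such that $\mathcal I_\omega(P\|Q)\le\Gamma(\Lambda(P,Q))$ for all finite pairs in $\mathcal P$. Then some finite pair in $\mathcal P$ satisfies
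$$\Gamma\bigl(\Lambda(P,Q)\bigr)-\mathcal I_\omega(P\|Q)\ge\frac c{\log n}. \tag{42}$$
Conversely, there is a bound of this form whose slack is at most $C/\log n$ throughout $\mathcal P$. The same holds for lower bounds, and for $E_\gamma$ with a fixed $\gamma\ge1$.

*Proof.* The bound takes the same value on the two pairs given by Theorem 1 with $y=\tau_n$. Thus (42) holds for the one with the smaller $\mathcal I_\omega$. For the converse, use the divergences of Theorem 2, and let $\Gamma$ be the supremum of $\mathcal I_\omega$ over each of their joint level sets in $\mathcal P$. The other cases are proved in the same way. ∎

**Example 1.** For unrestricted pairs, consider the least number of additive divergences which confine a given measure to an interval of length $\delta$. As $\delta\downarrow0$, this number is:

- $\exp(\Theta(1/\delta))$ for the Bayes error;
- $\Theta(\delta^{-1/2})$ for the triangular discrimination;
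- $\Theta\bigl(\delta^{-1/2}/\log(1/\delta)\bigr)$ for the Jensen–Shannon divergence.

Taking $\rho=3$ shows that the first number remains exponential when both chi-squared divergences are known to be below any fixed positive constant.

**Remark 3.** Continuity cannot be dropped from Definition 2. The restriction of $\log H_{P\|Q}$ to $[-\frac12,\frac12]$ is additive and determines the spectrum. Composing it with a $\mathbb Q$-linear injection of $C[-\frac12,\frac12]$ into $\mathbb R$ gives a single functional which satisfies a) and b) and determines every $f$-divergence.

**Remark 4.** It is also essential that the values add in $\mathbb R^n$. The complex numbers $H(\mathrm it)$ multiply over product measures, which is the principle behind [6], and $n$ of them determine $E_1$ to within $O((\log n)/n)$.

To see this, let $\sigma$ be the image of the measure $\sqrt{\mathrm dP\,\mathrm dQ}$ under $\imath_{P\|Q}$. Then
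$$1-E_1=\int e^{-|x|/2}\,\mathrm d\sigma,\qquad\sigma(\mathbb R)\le1,\qquad\sigma(|x|>R)\le2e^{-R/2}.$$
By Jackson's theorem, the $2R$-periodic extension of $e^{-|x|/2}$ from $[-R,R]$ is within $O(R/n)$ of a trigonometric polynomial of degree $n$. With $R=2\log n$, the values $H(\mathrm i\pi j/R)$, $0\le j\le n$, give the stated accuracy. Their phases add only modulo $2\pi$, so the division by 2 in (14) is unavailable for them.

## Appendix A: Proof of Proposition 1

Write $x=\gamma e^y$. We use the Fourier integrals
$$e^{-|y|/2}=\frac1{2\pi}\int_{-\infty}^\infty\frac{e^{\mathrm ity}}{t^2+\frac14}\,\mathrm dt,\qquad\frac{e^y}{1+e^y}=\frac12\int_{-\infty}^\infty\frac{e^{(\frac12+\mathrm it)y}}{\cosh\pi t}\,\mathrm dt. \tag{43}$$
When $x=\frac{\mathrm dP}{\mathrm dQ}$, the $Q$-expectation of $e^{(\frac12+\mathrm it)y}$ is $\gamma^{-\frac12-\mathrm it}H_{P\|Q}(\mathrm it)$. Fubini's theorem applies since $H_{P\|Q}(0)\le1$, and affine functions of $x$ contribute only to $c_f$.

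Items 1 and 2 follow from $(x-\gamma)^+=x-\min\{x,\gamma\}$, the identity $\min\{x,\gamma\}=\gamma e^{y/2}e^{-|y|/2}$, and (43).

Item 3 follows from $f(x)=x+1-\frac{4x}{x+1}$ and (43).

In Item 4, $f(x)$ is an affine function of $x$ minus $(1-\theta)p(y)$, where
$$p(y):=(1+e^y)\log(1+e^y)-ye^y.$$
The function $e^{-y/2}p(y)$ and its derivatives decay exponentially, and $p'-p''=e^y/(1+e^y)$. The operator $p\mapsto p'-p''$ multiplies $e^{(\frac12+\mathrm it)y}$ by $t^2+\frac14$. Hence, by (43),
$$p(y)=\frac12\int_{-\infty}^\infty\frac{e^{(\frac12+\mathrm it)y}}{(t^2+\frac14)\cosh\pi t}\,\mathrm dt,$$
which gives (10).

All these weights are positive, even, integrable and decreasing on $[0,\infty)$, with bounded logarithmic derivatives. ∎

## Appendix B: Proof of Lemma 4

By Poisson summation,
$$h\sum_{k\in\mathbb Z}a(kh)e^{khz}=\sum_{l\in\mathbb Z}A(z+2\pi\mathrm il/h).$$
For $|t|\le\pi/h$, (18) shows that the sum of the terms with $l\ne0$, together with its first two derivatives, is exponentially small in $1/h$. The same holds for the terms with $|k|>h^{-2}$, by the Gaussian factor in $\psi$. Thus $A_h$ tracks $A$, and similarly $B_h$ tracks $B$.

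Since $N>1$, the function $1+v=2N/(N+\cos\beta z)$ has no poles in $|u|<\rho$. For $|u|\le\frac78\rho$, it and its first two derivatives are $O(e^{-\beta|t|})$. Therefore
$$v^\circ(z):=-1+\sum_{l\in\mathbb Z}(1+v)(z+2\pi\mathrm il/h)$$
is analytic in $|u|<\rho$, even, real on the real axis and $2\pi\mathrm i/h$-periodic. On $\{|u|\le\frac78\rho,\ |t|\le\pi/h\}$, it differs from $v$ by $O(e^{-\beta\pi/h})$, together with two derivatives.

The Laurent series of $v^\circ$ in $e^{hz}$ converges uniformly, with its derivatives, for $|u|\le\frac78\rho$. Also $v\ge\frac13$ on the real axis. For small $h$, a sufficiently long symmetric partial sum $\tilde v\in\mathcal L$ is thus even, tracks $v$, and is positive on $[-\frac78\rho,\frac78\rho]$.

For an integer $d$ larger than the degree of $\tilde v$, let $e_d(z):=e^{-3dh\rho/4}\cosh(dhz)$. As $d\to\infty$ with $h$ fixed, $e_d$ and its first two derivatives tend to zero uniformly on $\overline{\mathcal S}$. For real $z$ with $|z|\ge\frac78\rho$,
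$$e_d(z)\ge\tfrac12e^{dh|z|/7}>|\tilde v(z)|$$
once $d$ is large. Hence, for large $d$, the functions $v_0:=1+e_d$ and $v_1:=\tilde v+e_d$ are even, belong to $\mathcal L_+$, have degree $d$, and track $1$ and $v$. ∎
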